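\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\st}[1]{\vspace{2mm}\noindent{\bf #1}~}
\newcommand{\pf}{\vspace{1.5mm}{\bf Proof}~}

\begin{document}
\title{\bf The Harmonic-type Golden Section Equation in All Large Dimensions: Irreducibility, Galois Group, and Unsolvability by Radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hu, Luo and Xu showed that the optimal deterministic strategy for leasing $m$ pairs of skis online is determined by the positive root $\omega_m$ of
$$\frac1x+\frac1{x+1}+\cdots+\frac1{x+m-1}=1.$$
For $m=2$ this root is the golden ratio. They suspected that there is no explicit solution when $m\geq5$, and left the question open.

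We prove that for every sufficiently large $m$ the equation is irreducible over $\Q$ and its Galois group is $A_m$ or $S_m$. For these $m$, the number $\omega_m$, the optimal competitive ratio and every interior section point have degree $m$, and none of them can be expressed by radicals. The threshold for $m$ is not computed. A separate short argument gives irreducibility and unsolvability for every prime $m\geq5$.

The proof rests on a self-similarity of the equation. At a prime $p$ close to $m/k$, most roots fall into $p$-adic clusters that copy a fixed equation of order $k$ or $k+1$. A rational factor, or any other Galois-invariant structure on the roots, would have to meet these clusters unevenly. The product formula bounds the total unevenness, whereas the contributions of the different $k$ form a divergent series.
\end{abstract}

\noindent{\bf Keywords:} Harmonic-type golden section, Multiple online leasing, Irreducibility, Galois group, Solvability by radicals, Product formula, Equidistribution

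\section{Introduction}

The classical golden section is given by one square root. This paper shows that its harmonic-type generalization has no comparable formula once the dimension is large.

\subsection*{1.1\ \ Multiple Online Leasing and the Harmonic-type Golden Section}

The ski rental problem has deterministic competitive ratio $2$ (Karlin et al. [13]) and randomized ratio $e/(e-1)$ (Karlin et al. [12]). Hu, Luo and Xu [11] studied a group that needs $m$ pairs of skis for a common unknown time. Write
$$P_n(x)=x(x+1)\cdots(x+n-1),\qquad H_n(x)=\frac{P_n'(x)}{P_n(x)}=\sum_{i=0}^{n-1}\frac1{x+i}.$$
Their $m$-dimensional harmonic-type golden section equation is $H_m(x)=1$, that is,
\begin{equation}
F_m(x):=P_m(x)-P_m'(x)=0.
\end{equation}
It has one positive root $\omega_m$ and one root in each interval $(-i,-i+1)$, $1\leq i\leq m-1$. With the purchase price normalized to $1$, they proved that the optimal deterministic strategy buys the $i$-th pair at the section point $t_i=H_i(\omega_m)$. Its competitive ratio is $\alpha_m=1+\omega_m/m$.

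They remarked that (1) may have no explicit solution for $m\geq5$. They developed approximations for this reason, and listed explicit solutions as an open problem. Our main result is the following.

\st{Theorem 1.1}{\it There is an $m_0$ such that, for every $m\geq m_0$, the polynomial $F_m$ is irreducible over $\Q$ and its Galois group contains $A_m$.}

\st{Corollary 1.1}{\it For every sufficiently large $m$, each of $\omega_m,\alpha_m,t_1,\dots,t_{m-1}$ has degree $m$ over $\Q$. None of them can be obtained from rational numbers by arithmetic operations, radicals, and solving polynomial equations of degree less than $m$.}

\subsection*{1.2\ \ A Survey of Related Methods}

The Galois group of an explicit family of polynomials is usually found from a few well-chosen primes, at which the Newton polygon has long edges. Examples are the treatment of Schur's truncated exponentials by Coleman [4], of the Bessel polynomials by Filaseta and Trifonov [9], and of truncated binomial expansions by Filaseta and Moy [8]. For $F_m$ such a local argument is available when $m$ is prime (Section 1.3), but we know of none for general $m$. Lim and Steinerberger [14] studied integers that nearly satisfy (1). We are not aware of earlier work on its Galois group.

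Our proof uses a positive proportion of all primes below $m$ at once. Two of its ingredients are classical. Lemma 3.1 is Chebyshev's method for prime factors of polynomial values (see Nagell [15]). Lemma 3.2 compares the real and $p$-adic sizes of a discriminant. This idea goes back to Fekete [7] and was applied to totally $p$-adic numbers by Bombieri and Zannier [3]. It also underlies the equidistribution theorems of Bilu [2] and of Favre and Rivera-Letelier [6]. The new step is to combine these inequalities with the self-similarity of (1) and with Chebotarev's theorem in many fixed number fields. The last step of Section 6 uses an argument of Babai [1].

\subsection*{1.3\ \ The Case of Prime Dimension}

\st{Proposition 1.1}{\it If $m\geq5$ is prime, then $F_m$ is irreducible and $\omega_m$ cannot be expressed by radicals.}

\pf Modulo $m$ we have $F_m\equiv x^m-x+1$, an irreducible Artin--Schreier polynomial. Choose a prime $p$ with $m/2<p<m$. Then $p$ is odd and $s=m-p$ satisfies $2\leq s<p$. Modulo $p$,
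$$F_m\equiv(x^p-x)(P_s-P_s')+P_s.$$
The roots in $\F_p$ are exactly the $s$ roots of $P_s$. They are simple, since the derivative there is $2P_s'\neq0$. By Hensel's lemma, $F_m$ has at least two roots in $\Q_p$, but it does not split there. By a theorem of Galois, any two roots of a solvable irreducible equation of prime degree generate its splitting field. Hence $F_m$ is not solvable. The proof is complete.

\vspace{1.5mm}
Here $s$ residue classes modulo $p$ contain two poles of $H_m$, and each of them traps one root. For smaller primes, a class containing $h$ poles traps $h-1$ roots, arranged like the roots of $P_h'$. We exploit this for general $m$.

\subsection*{1.4\ \ Content and Organization}

$\bullet$ {\bf Section 2} describes the $p$-adic clusters and the model equations $P_k'=0$.

$\bullet$ {\bf Section 3} derives the global inequalities from the product formula.

$\bullet$ {\bf Section 4} applies them to the model equations and shows that enough of these have large Galois groups.

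$\bullet$ {\bf Section 5} excludes factors of linear, intermediate and bounded degree.

$\bullet$ {\bf Section 6} proves Theorem 1.1 and Corollary 1.1.

$\bullet$ {\bf Section 7} summarizes the results and lists the remaining questions.

\section{Local Structure of the Equation}

\subsection*{2.1\ \ The Model Equations}

\st{Definition 2.1}Let $X_n$ be the set of the $n$ roots of $H_n(x)=1$, and let $Y_n$ be the set of the $n-1$ roots of $H_n(x)=0$. Throughout, $Z$ denotes $X_n$ or $Y_n$, its elements are called {\it roots}, and $G=\mathrm{Gal}(\Q(Z)/\Q)$. We also put $\Gamma_k=\mathrm{Gal}(\Q(Y_k\cup Y_{k+1})/\Q)$.

\vspace{1.5mm}
All roots are real and have absolute value at most $n$. The reflection $\iota(y)=1-n-y$ permutes $Y_n$ and commutes with the Galois action. Its fixed point $(1-n)/2$, the {\it center}, belongs to $Y_n$ exactly when $n$ is even. Let $Y_n^*$ be $Y_n$ without the center.

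\st{Lemma 2.1}{\it Let $k$ be an odd prime.

$(i)$ Some $\kappa_k\in\Gamma_k$ is a $(k-1)$-cycle on $Y_k$ and the identity on $Y_{k+1}$. Its power $\kappa_k^{(k-1)/2}$ acts on $Y_k$ as $\iota$.

$(ii)$ Every element of $Y_{k+1}^*$ has degree at least $\log_2(k+1)$.}

\pf Since $P_k\equiv x^k-x\pmod k$ and $P_k'$ has leading coefficient $k$, the reciprocal polynomial of $P_k'$ is Eisenstein at $k$. Its degree is prime to $k$, so the inertia group acts on $Y_k$ as a transitive cyclic group. On the other hand,
$$P_{k+1}'\equiv x(x^{k-1}-2)\pmod k$$
is separable of full degree, so inertia is trivial on $Y_{k+1}$. This gives $\kappa_k$. The involution $\iota$ commutes with the full cycle $\kappa_k$, so it is the stated power of it.

The center $-k/2$ of $Y_{k+1}$ reduces to $0$. Frobenius multiplies the residues of the other roots by $2$, and the order of $2$ modulo $k$ is at least $\log_2(k+1)$. This proves $(ii)$.

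\subsection*{2.2\ \ Clusters}

For each prime $p$ fix an embedding $\overline\Q\subset\overline\Q_p$, with valuation $v_p$ normalized by $v_p(p)=1$. Fix also an element $\sigma_p$ of the decomposition group that induces $x\mapsto x^p$ on residues.

\st{Definition 2.2}A prime $p$ has {\it level} $k\geq3$ if $n=kp+s$ with $0<s<p$. For $0\leq c<p$, put $h(c)=k+1$ if $c<s$, and $h(c)=k$ otherwise. The {\it cluster} $C_c$ is the set of roots $\theta\in Z$ with $v_p(\theta+c)>0$.

\st{Lemma 2.2}{\it Fix $k$, let $n$ be sufficiently large, and let $p$ have level $k$. Every $\theta\in C_c$ satisfies $v_p(\theta+c)\geq1$, and $(\theta+c)/p$ has the same residue as exactly one element of $Y_{h(c)}$. This defines a bijection $C_c\to Y_{h(c)}$ commuting with $\sigma_p$. A root in $C_c$ fixed by $\sigma_p$ lies in $\Z_p$.}

\pf Write $h=h(c)$ and $f=P_n'-rP_n$, where $r=1$ for $X_n$ and $r=0$ for $Y_n$. We may assume that $p>k+1$ and that $P_h'$ is separable modulo $p$.

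Exactly $h$ of the integers $0,\dots,n-1$ are congruent to $c$. Hence $-c$ is a root of $f$ modulo $p$ of multiplicity exactly $h-1$, and $|C_c|=h-1$. Moreover,
$$P_n(-c+py)=p^hP_h(y)U(y),$$
where $U\in\Z[y]$ is congruent modulo $p$ to a nonzero constant $u$. Therefore
$$p^{1-h}f(-c+py)\equiv uP_h'(y)\pmod p.$$
By Hensel's lemma, each of the $h-1$ simple roots of the right side lifts to a unique root of the left side. The lift lies in $\Z_p$ if its residue lies in $\F_p$. These lifts account for all of $C_c$, and reduction commutes with $\sigma_p$. The proof is complete.

\vspace{1.5mm}
The clusters contain $n-p$ roots in total, and $|Z|\geq kp$. So a uniformly random root lies outside all clusters with probability at most $1/k$. It lies in any given cluster with probability at most $1/p$.

\subsection*{2.3\ \ Test Primes}

The {\it weight} of a set of primes is the sum of $(\log p)/p$ over the set. Let $E\subset\Gamma_k$ be closed under conjugation, and let $J\subset(k,k+1)$ be a finite union of open intervals. Chebotarev's theorem (see Serre [16]) gives $\sum_{p\leq x,\,\sigma_p\in E}\log p\sim x|E|/|\Gamma_k|$. By partial summation,
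\begin{equation}
\lim_{n\to\infty}\ \sum_{n/p\in J,\ \sigma_p\in E}\frac{\log p}p=\frac{|E|}{|\Gamma_k|}\int_J\frac{dx}x.
\end{equation}

\st{Definition 2.3}Let $\K$ be the set of primes $k\equiv3\pmod4$, $k\geq11$, such that every prime factor of $(k-1)/2$ exceeds $(\log k)^3$.

\vspace{1.5mm}
Sift the numbers $k-1$ by the odd primes up to $(\log x)^3$. The fundamental lemma of the sieve and the Bombieri--Vinogradov theorem (see Halberstam and Richert [10]) give, for large $x$,
$$|\K\cap(x/2,x]|\gg\frac x{\log x\,\log\log x}.$$
Summing over dyadic intervals shows that $\sum_{k\in\K}1/k=\infty$. Together with (2), this proves the next lemma.

\st{Lemma 2.3}{\it Fix $c_0>0$. For each sufficiently large $k\in\K$, let $E_k\subset\Gamma_k$ be closed under conjugation and have proportion at least $c_0$. Let $J_k\subset(k,k+1)$ be a finite union of open intervals of total length at least $c_0$. Call $p$ a test prime if $n/p\in J_k$ and $\sigma_p\in E_k$ for one of these $k$.

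Then for every $W$ there is a $K$ such that, for all large $n$, the test primes of level at most $K$ have weight greater than $W$.}

\vspace{1.5mm}
We always choose $K$ first and then let $n\to\infty$ along a sequence. In particular, Lemma 2.2 applies to all test primes that are used.

\section{Global Inequalities}

From now on $C$ denotes an absolute constant, which may change from line to line. The symbol $\E$ denotes the average over a uniformly random $\gamma\in G$, and $v_p^+=\max(v_p,0)$. We use the estimates $\sum_{p\leq x}(\log p)/p=\log x+O(1)$ and $\sum_{p^j\leq x}\log p=O(x)$.

\st{Definition 3.1}For $\xi\in\Q(Z)$ put
$$a_p(\xi)=\max_{c\in\Z}\min\{1,v_p^+(\xi-c)\},\qquad\delta_p(\xi)=1-\E\,a_p(\gamma\xi),$$
$$\den(\xi)=\sum_p\E\max\{0,-v_p(\gamma\xi)\}\log p.$$
When $a_p(\xi)>0$, the residue of $\xi$ lies in $\F_p$, and we denote it by $\overline\xi$. A root $\theta$ is {\it nearly integral} if $\den(\theta)\leq1$.

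\vspace{1.5mm}
In the setting of Lemma 2.2, $a_p$ equals $1$ on the clusters and $0$ on all other roots. By Gauss's lemma, $\den(\theta)$ is the logarithm of the leading coefficient of the primitive minimal polynomial of $\theta$, divided by $\deg\theta$. This coefficient is $1$ for $X_n$ and divides $n$ for $Y_n$. Hence all elements of $X_n$ are nearly integral. By Lemma 2.1, so are all elements of $Y_k$ and $Y_{k+1}^*$ when $k$ is an odd prime.

For $\xi\neq0$, the product formula reads
\begin{equation}
\sum_p\E\,v_p^+(\gamma\xi)\log p=\E\log|\gamma\xi|+\den(\xi).
\end{equation}

\st{Lemma 3.1}{\it Every root $\theta$ satisfies $\displaystyle\sum_{p\leq n}\delta_p(\theta)\frac{\log p}p\leq C$.}

\pf Let $\eta$ be any root, and order the poles $0,-1,\dots,1-n$ by their distance from $\eta$. After the nearest one, the distances are at least $\frac12,\frac22,\dots,\frac{n-1}2$. Since $|H_n(\eta)|\leq1$, the nearest distance is at least $1/(2n)$. Thus
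\begin{equation}
\log|P_n(\eta)|\geq n\log n-Cn.
\end{equation}

Suppose that $\max_iv_p(\eta+i)$ is positive. It is then attained at least twice, because $H_n(\eta)$ is an integer. So it is at most $\lfloor\log_pn\rfloor$, and in particular $p\leq n$. For $j\geq1$, the indices $i$ with $v_p(\eta+i)>j-1$ lie in one class modulo $p^j$. Therefore
$$\sum_{i=0}^{n-1}v_p^+(\eta+i)\leq a_p(\eta)\Big(\frac np+1\Big)+\sum_{j\geq2,\ p^j\leq n}\Big(\frac n{p^j}+1\Big).$$
Take $\eta=\gamma\theta$, apply (3) to each $\theta+i$, and use (4). We obtain
$$n\log n-Cn\leq n\sum_{p\leq n}(1-\delta_p(\theta))\frac{\log p}p+Cn,$$
which proves the lemma.

\vspace{1.5mm}
Call $\xi$ {\it admissible} if it has the form $\theta+j$ or $\theta\pm\theta'+j$, where $\theta,\theta'$ are nearly integral roots and $j$ is an integer with $0\leq j<n$. Its conjugates have absolute value at most $3n$, and $\den(\xi)\leq2$. The ultrametric inequality gives $\delta_p(\theta\pm\theta'+j)\leq\delta_p(\theta)+\delta_p(\theta')$. So Lemma 3.1 holds for all admissible numbers.

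For a set $T$ of $N$ admissible numbers, and for $c\in\F_p$, define
$$\mu_p^\gamma(c)=\frac1N\sum_{\xi\in T,\ \overline{\gamma\xi}=c}a_p(\gamma\xi),\qquad V_p(T)=\E\sum_{c\in\F_p}\Big(\mu_p^\gamma(c)-\frac1p\Big)^2,$$
$$e_p(T)=\frac1{N^2}\sum_{\xi,\xi'\in T,\ \xi\neq\xi'}\E\,v_p^+(\gamma\xi-\gamma\xi').$$

\st{Lemma 3.2}{\it With this notation,

$(i)$ $\sum_{p\leq n}V_p(T)\log p\leq C(1+n/N)$;

$(ii)$ if $N\leq n$, then $\sum_{p>N}e_p(T)\log p\leq\log(n/N)+C$.}

\pf Applying (3) to the differences $\xi-\xi'$ gives
\begin{equation}
\sum_pe_p(T)\log p\leq\log(6n)+4.
\end{equation}
If $\xi$ and $\xi'$ have the same residue in $\F_p$, then
$$v_p(\xi-\xi')\geq\min\{a_p(\xi),a_p(\xi')\}\geq a_p(\xi)a_p(\xi').$$
Let $\delta_p(T)$ be the mean of $\delta_p$ over $T$. It follows that
\begin{equation}
e_p(T)\geq\E\sum_c\mu_p^\gamma(c)^2-\frac1N=V_p(T)+\frac{1-2\delta_p(T)}p-\frac1N.
\end{equation}
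Multiply (6) by $\log p$, sum over $p\leq n$, and use (5) and Lemma 3.1. The terms $\log n$ cancel, and $(i)$ follows. Summing instead over $p\leq N$ gives $\sum_{p\leq N}e_p(T)\log p\geq\log N-C$. Subtracting this from (5) gives $(ii)$. The proof is complete.

\vspace{1.5mm}
The first consequence says that a small set of roots seldom has two elements in one cluster. For $B\subset Z$, let $b_p(B)$ be the expected fraction of the elements of $\gamma B$ that share a cluster with another element of $\gamma B$.

\st{Corollary 3.1}{\it Fix $K$. Let $n\to\infty$, and let $B$ be a nonempty set of nearly integral roots with $|B|=o(n)$. Then the sum of $b_p(B)(\log p)/p$ over the primes of levels $3,\dots,K$ tends to $0$.}

\pf Put $N=|B|$. Lemma 2.2 gives $b_p(B)\leq Ne_p(B)$. For large $n$, the primes in question satisfy $p>n/(K+1)>N$. By Lemma 3.2$(ii)$, the sum is at most $(K+1)\frac Nn(\log\frac nN+C)$, which tends to $0$.

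\vspace{1.5mm}
The second consequence says that the residues of a number of large degree are spread around $\F_p$. Put
$$f_p(\xi)=\E\big[a_p(\gamma\xi)\exp(2\pi\mathrm{i}\,\overline{\gamma\xi}/p)\big],$$
where terms with $a_p(\gamma\xi)=0$ count as zero.

\st{Corollary 3.2}{\it Let $\xi$ be $\theta$ or $\theta\pm\theta'$, where $\theta,\theta'$ are nearly integral roots, and let $D=\deg\xi$. Then}
$$\sum_{2\lceil n/D\rceil\leq p\leq n}|f_p(\xi)|^2\,\frac{\log p}p\leq C.$$

\pf Let $R=\lceil n/D\rceil$, and let $T$ consist of the conjugates of $\xi$ translated by $0,1,\dots,R-1$. Conjugates have equal traces, so they cannot differ by a nonzero integer. Hence $|T|=DR\geq n$.

The set $T$ is $G$-invariant, so $\mu_p^\gamma$ does not depend on $\gamma$. Its first Fourier coefficient is $f_p(\xi)\cdot R^{-1}\sum_{0\leq j<R}\exp(2\pi\mathrm{i}j/p)$. The second factor has modulus at least $2/\pi$ when $p\geq2R$. Parseval's identity then gives $pV_p(T)\geq(2/\pi)^2|f_p(\xi)|^2$. Now apply Lemma 3.2$(i)$.

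\st{Remark 3.1}The translations make the constant in Corollary 3.2 independent of $D$. Thus the corollary covers all primes of bounded level as soon as $D\to\infty$, however slowly.

\section{Galois Groups of the Model Equations}

We use two classical theorems (see Wielandt [17], and Dixon and Mortimer [5, Sections 3.5 and 5.4]).

$\bullet$ {\bf Burnside and Schur.} A primitive group of degree $q$ that contains a $q$-cycle is either $2$-transitive, or a subgroup of $\mathrm{AGL}(1,q)$ with $q$ prime.

$\bullet$ {\bf Bochert.} For sufficiently large $q$, every nonidentity element of a $2$-transitive group of degree $q$ not containing $A_q$ moves at least $q/4$ points.

We also use an elementary count. If $q/2<L\leq q-2$, then exactly a fraction $1/L$ of the even permutations of $q$ points have a cycle of length $L$. The same holds for the odd permutations.

\subsection*{4.1\ \ An Alternating Quotient}

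For $n\in\K$, the group $G$ is transitive on $Y_n$, and the pairs $\{y,\iota y\}$ are blocks. Among the block systems that have more than one block and whose blocks are unions of these pairs, fix a coarsest one, $\mathcal B_n$. The number $q$ of its blocks divides $(n-1)/2$, so $q>(\log n)^3$. The group induced on $\mathcal B_n$ is primitive and contains a $q$-cycle.

\st{Lemma 4.1}{\it For all large $n\in\K$, the group induced on $\mathcal B_n$ contains $A_q$.}

\pf Consider the primes $p$ with $7.9<n/p<7.95$ for which $\sigma_p$ is conjugate to $\kappa_7$ in $\Gamma_7$. By (2), their weight tends to a positive limit. By Lemma 2.2, $\sigma_p$ fixes the $7s>6.3p$ roots in the clusters with $c<s$. Since $n<8p$, it fixes more than three quarters of the roots, and hence more than three quarters of the blocks.

Each of the other $p-s>p/20$ clusters is a single $6$-cycle of $\sigma_p$. If $\sigma_p$ fixes every block, each of these clusters lies inside a block. Then $b_p(B)>1/30$ for $B\in\mathcal B_n$. But $|B|=o(n)$, so by Corollary 3.1 this cannot hold for all our primes.

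Thus some element acts nontrivially on $\mathcal B_n$ and moves fewer than $q/4$ blocks. There is no such element in $\mathrm{AGL}(1,q)$. The two theorems above complete the proof.

\st{Lemma 4.2}{\it Fix $0<\varepsilon\leq1/4$. For all large $k\in\K$, a proportion at least $\varepsilon/3$ of the elements $\sigma\in\Gamma_k$ have the following property. There is a prime $\ell$ such that the cycles of $\sigma$ of length divisible by $\ell$ cover a fraction at least $1-\varepsilon$ of $Y_k$ and a fraction at most $\varepsilon$ of $Y_{k+1}$.}

\pf Let $M_k$ be the normal subgroup of $\Gamma_k$ that fixes $Y_{k+1}$ pointwise. It contains $\kappa_k$, so by Lemma 4.1 its image on $\mathcal B_k$ contains $A_q$. We prove the bound on each coset of $M_k$.

On a coset the permutation of $Y_{k+1}$ is constant. Call a prime {\it bad} if it divides the cycle length of more than a fraction $\varepsilon$ of $Y_{k+1}$. Each length has at most $\log_2k$ prime factors, so there are at most $\varepsilon^{-1}\log_2k$ bad primes.

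By Mertens' theorem, the interval $[(1-\varepsilon)q,q-2]$ contains $(\log\frac32+o(1))\varepsilon q$ integers $L$ with a prime factor $\ell\in(q^{1/2},q^{3/4})$. This factor is bad for at most $\varepsilon^{-1}q^{1/2}\log_2k=o(q)$ of them, because $q>(\log k)^3$.

For each remaining $L$, a random element of the coset has an $L$-cycle on $\mathcal B_k$ with probability $1/L\geq1/q$. These events are disjoint, and each implies the stated property. Since $\log\frac32>\frac13$, the proof is complete.

\subsection*{4.2\ \ Small Orbits on Pairs of Roots}

The next lemma will be used both for the model equations and for (1).

\st{Lemma 4.3}{\it Let $n\to\infty$ along a sequence for which $G$ is transitive on $Z$ and the roots are nearly integral. Let $(\theta,\the') $}\kern0pt\ignorespaces{\it denote an ordered pair $(\theta,\theta')$ of roots whose $G$-orbit has size $o(n^2)$. Then $\min\{\deg(\theta+\theta'),\deg(\theta-\theta')\}$ is bounded.}

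\pf Otherwise we may assume that both degrees tend to infinity. Let $B$ be the orbit of $\theta'$ under the stabilizer of $\theta$, and let $B'$ be the orbit of $\theta$ under the stabilizer of $\theta'$. Both have size $o(n)$. Put $\beta_p=b_p(B)+b_p(B')$.

Let $\varepsilon$ be a small absolute constant. Take $E_k$ from Lemma 4.2 and $J_k=(k+\frac12,k+\frac12+\varepsilon)$. Let $p$ be a test prime of level $k$; we may assume $p>k$. Put $\eta=\gamma\theta$ and $\eta'=\gamma\theta'$. Each is uniformly distributed on $Z$. Write $L(\cdot)$ for cycle length under $\sigma_p$.

The element $\sigma_p^{L(\eta)}$ fixes $\eta$, so it preserves $\gamma B$. It also preserves every cluster. Hence $L(\eta')$ divides $L(\eta)$ whenever $\eta'$ lies in a cluster containing no other element of $\gamma B$. Given $\eta$, the root $\eta'$ is uniform in $\gamma B$. The same statements hold with the two roots exchanged. Therefore, except with probability at most $2/k+\beta_p$, we have
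$$\eta\in C_c,\qquad\eta'\in C_{c'},\qquad L(\eta)=L(\eta')$$
for some $c,c'$.

Let $\ell$ be the prime that Lemma 4.2 attaches to $\sigma_p$. For all but a fraction $\varepsilon$ of each cluster $C_c$, the cycle length is divisible by $\ell$ if and only if $c\geq s$. Also $\frac12<s/p<\frac12+\varepsilon$. So, except with probability $O(\varepsilon+1/k+\beta_p)$, the indices $c$ and $c'$ lie on the same side of $p/2$. In that case
$$\cos\frac{2\pi(c-c')}p-\cos\frac{2\pi(c+c')}p=2\sin\frac{2\pi c}p\,\sin\frac{2\pi c'}p\geq0.$$
Only $p/3+O(1)$ indices $c$ satisfy $|\sin(2\pi c/p)|<\frac12$, and each has probability at most $1/p$. So the displayed expression is at least $\frac12$ with probability at least $\frac13-O(\varepsilon+1/k+\beta_p)$. Taking expectations gives
$$\mathrm{Re}\,f_p(\theta-\theta')-\mathrm{Re}\,f_p(\theta+\theta')\geq\frac16-O(\varepsilon+1/k+\beta_p),$$
with an absolute implied constant.

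Take $\varepsilon$ small and use only large $k$. Then
$$|f_p(\theta-\theta')|^2+|f_p(\theta+\theta')|^2+\beta_p$$
is at least a positive absolute constant for every test prime. By Corollaries 3.1 and 3.2, the test primes of level at most $K$ have weight at most $C+o(1)$, for every fixed $K$. This contradicts Lemma 2.3. The proof is complete.

\subsection*{4.3\ \ Long Cycles}

\st{Theorem 4.1}{\it For all large $k\in\K$, the Galois group of $P_k'$ induces at least the alternating group on the $(k-1)/2$ pairs $\{y,\iota y\}$. For fixed $0<\varepsilon\leq1/4$ and all large $k\in\K$, a proportion at least $\varepsilon/5$ of $\Gamma_k$ has a cycle of length at least $(1-\varepsilon)(k-1)$ on $Y_k$.}

\pf For the first statement, by Lemma 4.1 it suffices to show that the blocks of $\mathcal B_n$ are the pairs for all large $n\in\K$. Suppose that this fails for infinitely many $n$. Since $(n-1)/2$ is odd, the blocks then have at least six elements.

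The element $\lambda=\kappa_n^2$ has order $(n-1)/2$ and has two orbits on $Y_n$. Fix $\theta\in Y_n$. Suppose that $\theta\pm\theta'$ is fixed by $\lambda$. Averaging over the powers of $\lambda$ shows that it equals the mean of the orbit of $\theta$, plus or minus the mean of one of the two orbits. This leaves at most four possibilities for $\theta'$.

So the block of $\theta$ contains a root $\theta'$ such that $\lambda$ moves both $\theta+\theta'$ and $\theta-\theta'$. All prime factors of the order of $\lambda$ exceed $(\log n)^3$, so both numbers have degree greater than $(\log n)^3$. But the orbit of $(\theta,\theta')$ has size at most $n^2/q=o(n^2)$. This contradicts Lemma 4.3.

For the second statement, we now have $q=(k-1)/2$. For odd $L\in[(1-\varepsilon)q,q-2]$, a random element of $\Gamma_k$ has an $L$-cycle on the pairs with probability $1/L$. The $2L$ roots in these pairs form either one cycle or two. Since $L$ is odd, multiplication by $\kappa_k^q$, which acts as $\iota$, exchanges the two cases. So a single cycle of length $2L$ occurs with probability $1/(2L)$. Summing over $L$ gives at least $\varepsilon/4-o(1)$. The proof is complete.

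\section{Irreducibility}

\subsection*{5.1\ \ Factors and Blocks of Linear Size}

\st{Lemma 5.1}{\it Fix $0<\rho\leq1/2$ and let $n$ be sufficiently large. Let $B\subset Z$ be a set of nearly integral roots with $\rho n\leq|B|\leq n/2$. Then $B$ is not $G$-invariant. If $G$ is transitive on $Z$, then $B$ is not a block.}

\pf Suppose the contrary for infinitely many $n$. Put $\varepsilon=\rho/2$. Let $E_k$ be the set of elements with a long cycle given by Theorem 4.1, and let $J_k=(k,k+\frac12)$. Let $p$ be a test prime of level $k$.

We claim that $\gamma B$ is $\sigma_p$-invariant with probability at least $\rho$. This is clear if $B$ is $G$-invariant. Suppose that $B$ is a block. The element $\sigma_p$ fixes the root of $C_0$ that corresponds to the center of $Y_{k+1}$. So it preserves one of the at most $1/\rho$ blocks, which proves the claim.

For such a $\gamma$, consider any of the more than $p/2$ clusters with $h(c)=k$. The set $\gamma B$ either avoids or contains the long cycle in this cluster. Accordingly,
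$$\mu_p^\gamma(-c)\leq\frac{\varepsilon k}{\rho n}\leq\frac1{2p}\qquad\hbox{or}\qquad\mu_p^\gamma(-c)\geq\frac{(1-\varepsilon)(k-1)}{n/2}\geq\frac5{4p}.$$
Hence $V_p(B)\geq\rho/(32p)$. Lemma 3.2$(i)$ now bounds the weight of the test primes in terms of $\rho$ alone. This contradicts Lemma 2.3.

\subsection*{5.2\ \ Factors of Intermediate Degree}

We need one observation on fixed points. Suppose that $\Gamma_k$ acts on a set and commutes with a fixed-point-free involution of that set. Then every element has an even number of fixed points. On any coset of a transitive subgroup, the mean number of fixed points is $1$. Therefore
\begin{equation}
\hbox{at least half of the elements of such a coset have no fixed point.}
\end{equation}

\st{Lemma 5.2}{\it There is no sequence of $G$-orbits $B$ of nearly integral roots with $|B|\to\infty$ and $|B|=o(n)$.}

\pf Suppose that there is one, and let $\theta\in B$. Let $E_k$ consist of the elements with no fixed point on $Y_k$. By (7), its proportion is at least $\frac12$. Put $J_k=(k,k+\frac14)$, and let $p$ be a test prime.

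A root of $B$ in a cluster with $h(c)=k$ is moved by $\sigma_p$, so it shares its cluster with another root of $B$. Thus all but a fraction $\delta_p(\theta)+b_p(B)$ of $B$ lies in clusters with $0\leq c<s<p/4$. The corresponding exponentials lie in a quarter of the unit circle. Therefore
$$|f_p(\theta)|\geq2^{-1/2}-2\delta_p(\theta)-2b_p(B).$$
So $|f_p(\theta)|^2+\delta_p(\theta)+b_p(B)$ is at least a positive absolute constant. By Lemma 3.1 and Corollaries 3.1 and 3.2, the test primes of level at most $K$ have weight at most $C+o(1)$. This contradicts Lemma 2.3.

\st{Corollary 5.1}{\it For all large $k\in\K$, at least a quarter of the elements of $\Gamma_k$ have no fixed point on $Y_k$ and no fixed point on $Y_{k+1}^*$.}

\pf By Lemma 2.1$(ii)$, the orbits on $Y_{k+1}^*$ have size at least $\log_2(k+1)$. Lemmas 5.1 and 5.2, with $n=k+1$, show that for large $k$ none has size at most $n/2$. So $Y_{k+1}^*$ is a single orbit. By (7), at least half of $\Gamma_k$ has no fixed point on it.

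These elements form a union of cosets of $\langle\kappa_k\rangle$, and this subgroup is transitive on $Y_k$. Apply (7) to each of these cosets.

\subsection*{5.3\ \ Factors of Bounded Degree}

Corollary 3.2 is too weak for bounded degree. Here we use the position of the roots modulo $p^2$.

\st{Lemma 5.3}{\it For each fixed $d\geq1$, only finitely many $F_n$ have an irreducible factor of degree $d$.}

\pf Suppose that $B=\{\theta_1,\dots,\theta_d\}\subset X_n$ is an orbit for infinitely many $n$. Put
$$z_i=2\theta_i+n-1,\qquad A=z_1^2+\cdots+z_d^2,\qquad\varepsilon=\frac1{2\sqrt d}.$$
The $z_i$ are real algebraic integers, so $A$ is an integer with $0\leq A\leq9dn^2$. We may assume that $A/n^2$ tends to a limit $\tau$.

Take $E_k$ from Corollary 5.1 and $J_k=(k,k+\varepsilon)$. Call a test prime {\it regular} if the roots of $B$ lie in $d$ different clusters. An irregular prime satisfies $\delta_p(\theta_1)+b_p(B)\geq1/d$. By Lemma 3.1 and Corollary 3.1,
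\begin{equation}
\hbox{the irregular test primes of level at most $K$ have weight at most }Cd+o(1).
\end{equation}

Let $p$ be regular of level $k$. Since $\sigma_p$ preserves $B$ and each cluster, it fixes every $\theta_i$. By the choice of $E_k$, the root $\theta_i$ lies in a cluster $C_{c_i}$ with $c_i<s$ and corresponds to the center $-k/2$ of $Y_{k+1}$. Lemma 2.2 gives $\theta_i\equiv-c_i-kp/2\pmod{p^2}$ in $\Z_p$. Put $j_i=s-1-2c_i$. Then $|j_i|<s<\varepsilon p$, and
\begin{equation}
z_i\equiv j_i\pmod{p^2},\qquad A\equiv\sum_ij_i^2\pmod{p^2},\qquad\sum_ij_i^2<\frac{p^2}4.
\end{equation}

$(i)$ {\it Suppose that $\tau>0$.} Let $J_k'$ be the set of $x\in J_k$ for which the fractional part of $\tau x^2$ lies in $(\frac13,\frac23)$. Its length tends to $\varepsilon/3$ as $k\to\infty$. For fixed $k$ and $x=n/p\in J_k'$, we have $A/p^2=\tau x^2+o(1)$. But (9) says that the fractional part of $A/p^2$ is less than $\frac14$ when $p$ is regular.

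So, for large $n$, all test primes for $(E_k,J_k')$ of level at most $K$ are irregular. By Lemma 2.3, this contradicts (8).

$(ii)$ {\it Suppose that $\tau=0$.} For large $n$ the positive root is not in $B$, since it would give $z_i>n-1$. The other roots are not integers, and they are therefore irrational because $F_n$ is monic. Put $R=\lceil\sqrt A\,\rceil$, so that $1\leq R=o(n)$. The number
$$\Pi=\prod_{i=1}^d\ \prod_{j=-R}^R(z_i-j)$$
is a nonzero integer, and $\log|\Pi|\leq d(2R+1)\log(2R)$.

Since $a_p(z_i)\geq a_p(\theta_i)$, Lemma 3.1 gives
$$\sum_{p\leq R}v_p(\Pi)\log p\geq d\sum_{p\leq R}(1-\delta_p(\theta_1))\Big\lfloor\frac{2R+1}p\Big\rfloor\log p\geq d(2R+1)(\log R-C).$$
Hence the prime divisors $p>R$ of $\Pi$ satisfy $\sum\log p=O(dR)=o(n)$.

On the other hand, by (8) and Lemma 2.3 we can fix $K$ so that the regular primes of level at most $K$ have weight at least $1$. They exceed $n/(K+1)>R$, so the sum of their logarithms is at least $n/(K+1)$. For each of them $A<p^2$ once $n$ is large, and (9) gives $A=\sum_ij_i^2$. Thus $|j_1|\leq R$, and $p$ divides $\Pi$. This contradicts the previous paragraph. The proof is complete.

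\st{Theorem 5.1}{\it The polynomial $F_m$ is irreducible for all sufficiently large $m$.}

\pf Otherwise, for infinitely many $m$ there is an orbit $B\subset X_m$ with $|B|\leq m/2$. Along a subsequence, either $|B|$ is constant, or $|B|\to\infty$ with $|B|=o(m)$, or $|B|\geq\rho m$ for a fixed $\rho>0$. These cases are excluded by Lemmas 5.3, 5.2 and 5.1 respectively.

\section{The Galois Group and the Optimal Leasing Strategy}

In this section $n=m$ is large and $Z=X_m$. By Theorem 5.1, $G$ is transitive.

\st{Lemma 6.1}{\it There is a constant $0<\rho\leq1/2$ such that, for all large $m$, every $G$-orbit on ordered pairs of distinct roots has at least $\rho m^2$ elements. Moreover, $G$ is primitive for all large $m$.}

\pf Suppose that the first statement fails. By Lemma 4.3, for infinitely many $m$ there are roots $\theta\neq\theta'$ such that one of the numbers $\xi=\theta\pm\theta'$ has bounded degree. The subgroup $G_0$ fixing all conjugates of $\xi$ is normal and has bounded index. Its orbits are blocks of size at least $m/[G:G_0]$. By Lemma 5.1, $G_0$ is transitive for large $m$.

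If $\xi=\theta-\theta'$, averaging over $G_0$ gives $\xi=0$, a contradiction. If $\xi=\theta+\theta'$, then $X_m=\xi-X_m$. However, the two smallest roots differ by less than $2$, while the two largest differ by more than $\omega_m$. We have $\omega_m>m/2$, because $H_m(m/2)>\log3>1$. So $X_m$ has no such symmetry, and the first statement follows.

A nontrivial block would now have size between $\rho m$ and $m/2$. Lemma 5.1 excludes this.

\st{Proof of Theorem 1.1}Fix $k>\max\{4,3/\rho^2\}$. By (2), for all large $m$ there is a prime $p$ of level $k$ such that $\sigma_p$ is trivial in $\Gamma_k$. By Lemma 2.2, $\sigma_p$ fixes the $m-p$ roots in the clusters. The other $p$ roots are algebraic integers whose residues lie outside $\F_p$, so it moves all of them. Thus $G$ contains a nonidentity element $\sigma$ that moves exactly $p<m/k$ roots.

Suppose that $G$ is not $2$-transitive. We follow the distinguishing argument of Babai [1]. Let $\Delta$ be an orbit on ordered pairs of distinct roots, viewed as a directed graph. All in-degrees and out-degrees equal $\beta m$, where $\rho\leq\beta\leq1-\rho$ by Lemma 6.1. Let $\partial(x,y)$ be the size of the symmetric difference of the out-neighborhoods of $x$ and $y$. This is a $G$-invariant pseudometric. Its mean over all ordered pairs is $2\beta(1-\beta)m\geq\rho m$.

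Choose $x$ with $\sigma x\neq x$. Then $\partial(x,\sigma x)\leq p$. Consider the undirected graph formed by the $G$-orbit of $\{x,\sigma x\}$. It is connected because $G$ is primitive, and all its degrees are at least $\rho m$. On a shortest path, every third vertex has a neighborhood disjoint from those of the others, so the diameter is at most $3/\rho$. Hence every value of $\partial$ is at most $3p/\rho<\rho m$. This contradicts the value of the mean.

So $G$ is $2$-transitive. Since $\sigma$ moves fewer than $m/4$ roots, Bochert's theorem gives $G\supseteq A_m$. The proof of Theorem 1.1 is complete.

\st{Proof of Corollary 1.1}Since $G$ is primitive, there is no field strictly between $\Q$ and $\Q(\omega_m)$. Clearly $\alpha_m$ generates $\Q(\omega_m)$. If $t_i$ were rational for some $1\leq i<m$, then $\omega_m$ would be a root of the nonzero rational polynomial $t_iP_i-P_i'$, whose degree is less than $m$. Hence each such $t_i$ also generates $\Q(\omega_m)$.

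Consider a finite tower over $\Q$ whose steps are radical extensions or extensions of degree less than $m$. Every nonabelian composition factor of the Galois group of its normal closure is a section of $S_{m-1}$. If the tower contained $\omega_m$, then $A_m$ would be one of these factors. This is impossible, since $m!/2>(m-1)!$. The proof is complete.

\section{Conclusions and Future Work}

The results of this paper are as follows.

1)~{\it The harmonic-type golden section equation.} For every sufficiently large $m$, equation (1) is irreducible with Galois group $A_m$ or $S_m$. For every prime $m\geq5$ it is irreducible and not solvable. In these dimensions, the suspicion of Hu, Luo and Xu is confirmed, with ``explicit'' understood as ``by radicals''.

2)~{\it Multiple online leasing.} For every sufficiently large $m$, the optimal competitive ratio and the first $m-1$ purchase times all generate the same field of degree $m$. They cannot be recovered by radicals, even with the help of all golden sections of lower dimension.

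3)~{\it The method.} No condition on the factorization of $m$ is needed. The local information at each level is weak, but the product formula allows it to be added up over arbitrarily many levels.

\vspace{1.5mm}
The following questions remain open.

$\bullet$ Is $F_m$ irreducible for every $m$, and unsolvable for every $m\geq5$? The series in Lemma 2.3 diverges very slowly, and our proof gives no usable value of $m_0$. Composite dimensions below $m_0$ are not covered.

$\bullet$ Is the Galois group always $S_m$? For large $m$, this is equivalent to the discriminant of $F_m$ not being a square.

$\bullet$ Does Theorem 4.1 extend from $k\in\K$ to all large odd $k$?

\end{document}
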